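# Reactive Navigation in Unknown Strong Incompressible Winds of Weak Mean: The Critical Command Regularity Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for unmanned aerial vehicles (UAVs) in wind usually require the vehicle to be stronger than every gust. We remove this requirement for an inertia-free vehicle in obstacle-free space of dimension $d\ge2$. The wind is unknown, time-varying, bounded, incompressible, and independent of the vehicle's random choices. Its averages over cubes of one fixed size are at most $\bar w$, which is less than the maximum airspeed $v_c$. It is locally Lipschitz, but no bound on its gradient is assumed. For every $\alpha<1/2$, we give a randomized algorithm with $\alpha$-Hölder airspeed commands that uses only occasional rounded position measurements. It enters a goal ball at distance $D$ in expected time at most $(1+o(1))D/(v_c-\bar w)$, uniformly over these winds. A perfect forecast cannot improve the leading term in the worst case. The exponent $1/2$ is sharp when $\bar w>0$ and gusts may reach a sufficiently large multiple of $v_c$. In that case, any algorithm that has $1/2$-Hölder commands and receives finite information in finite time can be held near its starting point for any prescribed duration, with probability arbitrarily close to one.

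## I. Introduction

Small UAVs, balloons, and ocean gliders often operate in flows that are locally faster than they are. Such a vehicle cannot cancel the disturbance, and it rarely has a forecast that resolves the gusts it will meet. This article asks whether it can still be guaranteed to reach a goal, how long this takes, and how smooth its commands can be.

Reactive trajectory generators treat wind as a bounded disturbance. Cole and Wickenheiser [1] generate smooth trajectories for thrust-limited vehicles when only a bound on the wind speed is known. They reserve enough thrust to balance the worst drag, so the wind must be slower than $\sqrt{f_{p,max}/K_d}$, where $f_{p,max}$ is the planar thrust and $K_d$ is the drag constant. A uniform headwind shows that some restriction is needed, but it only shows that the *mean* wind must be restricted.

Planning with a known wind goes back to Zermelo [2]. The work closest to ours is that of Burago, Ivanov, and Novikov [3], [4]. They prove that in a bounded incompressible flow whose large-scale averages are weaker than the vehicle, every point is reachable in time linear in the distance. Their control comes from a reachable-set argument and depends on the entire flow, including its future. Learned and heuristic policies use less information and perform well in particular flows [5]–[7], but their support is numerical.

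Noise offers another approach. Nash's estimates for diffusions [8] extend to incompressible drifts [9], and slow entropy growth forces a law to be nearly invariant under small shifts [10]. Brownian motion, however, has infinite speed. Results on regularization by differentiable noise, such as [11], assume a Hölder drift. Velocity averaging and kinetic hypoellipticity [12], [13] transfer regularity from velocity to position. We need such a transfer with constants that do not depend on any modulus of continuity of the wind.

We prove this estimate for a random signal of arbitrarily small amplitude, called a dither as in [14], that fluctuates on all short time scales. The estimate yields an algorithm that never measures the wind, yet attains the best worst-case asymptotic speed under essentially the hypotheses of [4]. Its additive delay is polynomial in the gust strength. To our knowledge, no earlier algorithm without a forecast has an arrival time bound that is uniform over this class of winds.

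We also determine how much command smoothness, a central concern of [1], can be retained in strong winds. With finite sensor information, Hölder exponent $\alpha$ is achievable exactly when $\alpha<1/2$. A heuristic explains the exponent. A vortex of bounded speed that turns once in time $h$ has radius of order $h$. Rotation cancels the constant part of the command, leaving a displacement of order $h^{1+\alpha}$ per turn. Over unit time these displacements add like a random walk to $h^{1/2+\alpha}$, which is much larger than the radius exactly when $\alpha<1/2$.

Section II states the problem, Sec. III defines the algorithm, and Sec. IV gives the guarantees. Section V discusses limitations, and the appendices contain the proofs.

## II. Problem Definition

The vehicle position $p\in\mathbb R^d$, $d\ge2$, satisfies

$$\dot p=w(t,p)+u(t),\qquad |u(t)|\le v_c,\tag{1}$$

where $w$ is the wind and $u$ is the commanded air-relative velocity. Equation (1) is the balance of thrust and quadratic drag when inertia is neglected. In the notation of [1], $v_c=\sqrt{f_{p,max}/K_d}$.

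The goal $p_g$ is at distance $D$ from the start. The arrival time $\tau$ is the first time that $|p-p_g|\le r_g$, where $r_g>0$. An algorithm chooses $u$ measurably from its observations and a random seed. Probabilities refer to the seed unless stated otherwise. We write $\mathcal W$ for the class of winds satisfying Assumptions 1–3 below.

### A. Algorithm Properties

**Property 1** (regularity $\alpha$). For almost every seed, all commands produced are $\alpha$-Hölder on bounded time intervals.

**Property 2** (finite information). For almost every seed and every $S<\infty$, only finitely many different commands on $[0,S]$ occur as $w$ ranges over $\mathcal W$.

**Property 3** (uniform arrival). $\sup_{w\in\mathcal W}\mathbb E\,\tau<\infty$.

Property 2 holds whenever the sensors and forecasts deliver a bounded number of bits in bounded time, whatever they measure.

### B. Algorithm Assumptions

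**Assumption 1.** The wind is measurable in $t$ and is Lipschitz in $x$ on each bounded subset of space-time. This makes (1) well posed. None of our bounds depends on the Lipschitz constants.

**Assumption 2.** The wind satisfies $\nabla\cdot w=0$ and $|w|\le W$. The ratio $W/v_c$ is arbitrary.

**Assumption 3.** At every time, the average of $w$ over each axis-parallel cube of side $R$ has norm at most $\bar w$, where $\bar w<v_c$ and $\bar w\le W$.

**Assumption 4.** The wind is chosen with knowledge of the algorithm, start, and goal, but not of the seed. The algorithm knows $W$, $R$, $\bar w$, and $v_c$.

We choose units in which $R=1$ and $W+v_c=1$, so the ground speed is at most one. We set $\gamma=v_c-\bar w$ and take $r_g\le1$, since a smaller goal is only harder to reach.

## III. Trajectory Generation

The algorithm flies a sequence of legs, each with a constant course and an added dither. Fix $0<\alpha<1/2$ and a dither amplitude $0<\varepsilon\le\gamma/8$, and put

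$$\beta=\tfrac12\left(\alpha+\tfrac12\right),\qquad s=\tfrac12-\beta>0 .$$

Constants $C,C_0,C_1,\dots$ depend only on $d$ and $\alpha$, and $C$ may change between lines. Since $\varepsilon\le1/8$, constant factors can be absorbed into powers of $1/\varepsilon$.

### A. Dither Definition

For $j\ge0$ and $1\le i\le d$, let the phases $\theta_{j,i}(t)$ be independent Brownian motions on $\mathbb R/2\pi\mathbb Z$. The phase $\theta_{j,i}$ has generator $2^j\partial^2$ and a uniform initial value. The dither has components

$$\xi_i(\theta)=\sum_{j\ge0}a_j\cos\theta_{j,i},\qquad a_j=\frac{\varepsilon(1-2^{-\beta})}{\sqrt d}\,2^{-\beta j}.\tag{2}$$

Thus $|\xi|\le\varepsilon$. For each finite $q$, an increment of $\xi$ over time $h$ has $L^q$ norm at most a constant multiple of

$$\sum_j a_j\min\left(1,\sqrt{2^jh}\right)\le Ch^\beta .$$

By Kolmogorov's continuity criterion, the dither is almost surely locally $\alpha$-Hölder.

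### B. Course Definition and Transitions

A *leg* with course $c$, where $|c|\le v_c-\varepsilon$, uses a fresh copy of the phases. During its first unit of time, the command moves linearly from its previous value, initially zero, to $c+\xi(\theta(0))$. The phases then start to evolve, and the command is $c+\xi(\theta)$ for the rest of the leg. The command is therefore continuous and has norm at most $v_c$.

A *leg toward a waypoint* $y$ has duration $T=\varepsilon^{-C_1}$, with $C_1$ from Theorem 2. At its start, the vehicle reads its position rounded to a fixed grid, obtaining $\hat p$ with $|\hat p-p|\le1$. The course is

$$c=\underset{|c'|\le v_c-\varepsilon}{\operatorname{argmin}}\ |\hat p+c'T-y|.\tag{3}$$

No other measurement is used.

### C. Goal Approach and Capture

Legs bring the vehicle near the goal, but they cannot aim at a ball smaller than the gusts. To enter that ball, the vehicle drifts from a random waypoint for a random time. With $C_2$ from Appendix C, define

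$$m=\lceil\varepsilon^{-C_2}\rceil,\qquad \rho=mT+2,\qquad n=\left\lceil\frac{\rho+3T}{\varepsilon T}\right\rceil,\qquad T_a=(n+m)T+3.\tag{4}$$

The algorithm alternates between two stages.

1. *Approach.* Fly legs toward $p_g$ until the measurement at a leg boundary satisfies $|\hat p-p_g|\le2T$.
2. *Capture attempt.* Draw $y$ uniformly from the ball $B(p_g,\rho)$. Independently, draw $k$ uniformly from $\{n,\dots,n+m-1\}$. Fly $k$ legs toward $y$. Then fly one leg with course zero, ending $T_a$ after the attempt began.

Property 1 holds by construction. In bounded time there are boundedly many measurements, each with finitely many possible values, so Property 2 also holds.

## IV. Trajectory Guarantees

We give four theorems, which are proved in Appendices A–D. They use the following notation.

Let $\mu$ be the product of the uniform measures on the phases, and let $\nu=dx\otimes\mu$. Write $\|\cdot\|$ for the norm of $L^1(\nu)$, and set

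$$\bar f(x)=\int f(x,\theta)\,d\mu,\qquad \delta_zf(x,\theta)=f(x+z,\theta)-f(x,\theta).$$

A *dithered field* is a field $b(t,x,\theta)=w(t,x)+c+\xi(\theta)$ with $w\in\mathcal W$ and $|c|\le v_c-\varepsilon$, a time shift of such a field, or a time reversal $-b(t_1-t,x,\theta)$. It is divergence-free in $x$ and has norm at most one. When $\dot p=b$, the *state* $(p,\theta)$ is a Markov process.

For each phase path the flow of $b$ preserves volume, and the phases are reversible with respect to $\mu$. Hence an initial density $f_0$ with respect to $\nu$ propagates to

$$f_t(x,\theta)=\mathbb E\,f_0\big(\tilde p(t),\tilde\theta(t)\big).\tag{5}$$

Here $\tilde\theta$ is the phase process started at $\theta$, and $\tilde p$ solves $\tilde p'(\sigma)=-b(t-\sigma,\tilde p(\sigma),\tilde\theta(\sigma))$ with $\tilde p(0)=x$. Propagation preserves order, mass, and constant upper bounds. It enlarges the spatial support at speed at most one.

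### A. Smoothing by the Dither

The first theorem says that no admissible wind can keep the density irregular for most of the time.

**Theorem 1.** *Let $f_t$ be propagated by a dithered field. Suppose that $0\le f_0\le K$ with $K\ge1$, that $\|f_0\|\le1$, and that $f_0$ vanishes for $x$ outside a ball of radius $L$. For $S>0$, put*

$$\Delta=1+\ln K+d\ln(2L+2S+2).$$

*Then, for every $z\in\mathbb R^d$,*

$$\int_0^S\|\delta_zf_t\|\,dt\le\frac C\varepsilon\max\big(|z|^s,|z|\big)\left(1+\sqrt{S\Delta}\right),\tag{6}$$

$$\int_0^S\|f_t-\bar f_t\|\,dt\le\sqrt{2S\Delta}.\tag{7}$$

*Proof.* See Appendix A. ∎

### B. Wind Drift Bound

During a long leg, the dither reduces the effect of the wind from $W$ to almost $\bar w$, without feedback.

**Theorem 2.** *Let $T=\varepsilon^{-C_1}$, where $C_1\ge2$ is sufficiently large. Let a leg of duration $T$ and course $c$ start from any position $x$, at any time, with any previous command. Then, for every $w\in\mathcal W$, its endpoint $p_T$ satisfies*

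$$\mathbb E\,|p_T-x-cT|\le(\bar w+2\varepsilon)T.\tag{8}$$

*Proof.* See Appendix B. ∎

### C. Goal Position Convergence

**Theorem 3.** *Let $0<\alpha<1/2$ and $0<\varepsilon\le\gamma/8$. Then the algorithm of Sec. III has Properties 1–3, and for every $w\in\mathcal W$,*

$$\mathbb E\,\tau\le\frac{D}{v_c-\bar w-4\varepsilon}+\varepsilon^{-C_3}r_g^{-d}.\tag{9}$$

*Proof.* See Appendix C. ∎

For large $D$, with the other parameters fixed, the choice $\varepsilon=D^{-1/(C_3+1)}$ gives

$$\sup_{w\in\mathcal W}\mathbb E\,\tau\le\frac D{v_c-\bar w}+O\big(D^{1-1/(C_3+1)}\big).$$

A uniform headwind of speed $\bar w$ forces $\tau\ge(D-r_g)/(v_c-\bar w)$ for every command. The leading term is therefore optimal, even for a vehicle that knows the wind in advance.

### D. Limit on Command Regularity

**Theorem 4.** *There is a constant $\Lambda_d$, depending only on $d$, with the following property. Let $W\ge\Lambda_dv_c$, $\bar w>0$, $S<\infty$, and $\delta>0$.*

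*(a) For every algorithm that has Property 1 with exponent $1/2$ and Property 2, there is a wind in $\mathcal W$ for which*

$$\mathbb P\big(|p(t)-p(0)|\le\delta\ \text{ for all }t\le S\big)\ge1-\delta .$$

*(b) For every $M<\infty$, there is a wind in $\mathcal W$ in which every $M$-Lipschitz command gives $|p(t)-p(0)|\le\delta$ for all $t\le S$.*

*Proof.* See Appendix D. ∎

Part (b) places no restriction on information. In particular, it covers airspeed commands of bounded slope assembled from sigmoids, even if the wind is known. Theorem 3 and part (a) together give the threshold.

**Corollary.** *Let $W\ge\Lambda_dv_c$, $0<\bar w<v_c$, $D>r_g$, and $0<\alpha\le1$. Then an algorithm with Properties 1–3 exists if and only if $\alpha<1/2$.*

## V. Conclusion

For an inertia-free vehicle in a bounded incompressible wind of weak mean, the worst-case speed over long distances is $v_c-\bar w$. Neither the peak gust speed nor the lack of a forecast changes it. A small dither and occasional position measurements attain this speed. In sufficiently strong winds, an algorithm with finite information has a uniform guarantee only if its commands are rougher than $1/2$-Hölder.

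Several questions remain. The results do not cover inertia, obstacles, or separation between vehicles, all of which [1] treats in weak winds. The vehicle enters the goal ball but need not remain there. The exponents in (4) and (9) are not optimized, and we make no claim about practical performance. Finally, we have not determined whether exact continuous sensing permits exponents $1/2\le\alpha<1$, or whether Theorem 4 extends to all $W>v_c$.

## Appendix A: Proof of Theorem 1

Entropy bounds the dependence of the density on the phases. The phase at rate $2^j$ then bounds its spatial variation at scale $2^{-j}$, by a moment identity of the kind used in velocity averaging [12], [13]. Incompressibility lets us absorb the remaining contribution of the wind.

### A. Reduction to Smooth Data

It suffices to prove the following version. The wind is smooth, and $f_0$ is smooth, depends on finitely many phases, and is supported in a ball of radius $L+1$. The series (2) is truncated to $j\le J$, where $J$ is sufficiently large in terms of these data.

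To recover the theorem, first let $J\to\infty$, and then remove a space-time mollification of the wind. In both limits the trajectories in (5) converge, so $f_t$ converges in $L^1(\nu)$ by bounded convergence. Finally, approximate $f_0$ in $L^1(\nu)$, keeping its bound and mass. Propagation is an $L^1$ contraction, so the estimates pass to the limit.

For smooth data, (5) shows that $f$ is smooth and compactly supported in $x$. Extend it by zero outside $0\le t\le S$. As a distribution, it satisfies

$$\partial_tf+\nabla_x\cdot(bf)=\mathcal Lf+q,\qquad \mathcal L=\sum_{j\le J}\sum_i2^j\partial_{\theta_{j,i}}^2 .\tag{10}$$

The measure $q$ records the jumps at $t=0$ and $t=S$, and its total variation is at most 2.

Write $\|\cdot\|_*$ for the norm of $L^1(dt\,d\nu)$. The dither does not depend on $x$, so (5) and Gronwall's inequality bound $\|\nabla_xf\|_*$ independently of $J$. We take $J$ so large that

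$$\|\nabla_xf\|_*\le2^{J(1-s)}.\tag{11}$$

### B. Dependence on the Phases

Let $\nabla_\theta f$ denote the vector with entries $2^{j/2}\partial_{\theta_{j,i}}f$. Since $\nabla_x\cdot b=0$, for $0<t<S$ we have

$$\frac d{dt}\int f\ln f\,d\nu=-\int\frac{|\nabla_\theta f|^2}{f}\,d\nu .$$

Zeros of $f$ are handled by adding a positive constant to $f$ and letting it tend to zero.

Initially $\int f\ln f\,d\nu\le\ln K$. At time $S$ the support has measure at most $V=(2L+2S+2)^d$, so Jensen's inequality gives $\int f\ln f\,d\nu\ge-1-\ln V$. Together with the Cauchy–Schwarz inequality, this yields

$$\int_0^S\!\!\int\frac{|\nabla_\theta f|^2}f\,d\nu\,dt\le\Delta,\qquad \Gamma:=\|\nabla_\theta f\|_*\le\sqrt{S\Delta}.\tag{12}$$

Fix $(t,x)$, and put $I=\int|\nabla_\theta f|^2/f\,d\mu$. The operator $\mathcal L$ has spectral gap one, so $\operatorname{Var}_\mu\sqrt f\le I/4$. Factoring a difference of squares gives

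$$\int|f-\bar f|\,d\mu\le\iint|f(\theta)-f(\theta')|\,d\mu\,d\mu\le\big(2\operatorname{Var}_\mu\sqrt f\big)^{1/2}(4\bar f)^{1/2}\le\sqrt{2I\bar f}.$$

Integration in $(t,x)$, with (12) and the Cauchy–Schwarz inequality, proves (7).

Let $P_h=e^{h\mathcal L}$, which is a contraction in $L^1$. For bounded $\varphi$, Gaussian integration by parts expresses the entries of $\nabla_\theta P_h\varphi$ as $(2h)^{-1/2}$ times the correlations of $\varphi$ with independent standard normal variables. Bessel's inequality gives $|\nabla_\theta P_h\varphi|\le(2h)^{-1/2}\|\varphi\|_\infty$. Since

$$\int\varphi\,P_h\mathcal Lf\,d\mu=-\int\nabla_\theta P_h\varphi\cdot\nabla_\theta f\,d\mu,$$

we obtain, independently of $J$,

$$\|P_h\mathcal Lf\|_*\le h^{-1/2}\Gamma.\tag{13}$$

### C. Spatial Derivatives

Fix a smooth probability density $\phi(t,x)$ supported in the unit ball of $\mathbb R^{1+d}$. Put $\psi^0=t\phi$ and $\psi^i=x_i\phi$. For a parameter $0<\kappa\le1$, and for $\psi$ equal to any of $\phi,\psi^0,\dots,\psi^d$, define

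$$\psi_h(t,x)=\frac1{\kappa h^{d+1}}\,\psi\!\left(\frac t{\kappa h},\frac xh\right).$$

Convolutions in this appendix are in $(t,x)$, and the constants $C$ do not depend on $\kappa$. Set $E=(1+\Gamma)/\varepsilon$. We claim that

$$\|P_h\partial_{x_i}f*\psi_h\|_*\le C\kappa^{-1}E\,h^{s-1},\qquad0<h\le1.\tag{14}$$

Choose $j$ with $1/2<2^jh\le1$. If $j>J$, then (14) follows from (11).

Otherwise, let $\langle\cdot\rangle$ denote the average over the single phase $\vartheta=\theta_{j,i}$, and put $g=f-\langle f\rangle$. The Poincaré inequality on the circle gives

$$\|g\|_*\le2\pi\,2^{-j/2}\Gamma\le Ch^{1/2}\Gamma.\tag{15}$$

By (2), $\langle b\cos\vartheta\rangle=\pm a_je_i/2$, where the minus sign occurs for a reversed field. Multiplying (10) by $\cos\vartheta$ and averaging therefore gives

$$\pm\frac{a_j}2\,\partial_{x_i}\langle f\rangle=-\partial_t\langle g\cos\vartheta\rangle-\nabla_x\cdot\langle bg\cos\vartheta\rangle+\big\langle(\mathcal Lf+q)\cos\vartheta\big\rangle.\tag{16}$$

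Apply $P_h$ and convolve with $\psi_h$. In the first two terms on the right, move the derivative onto $\psi_h$. Since $|b|\le1$, they contribute at most $C(\kappa h)^{-1}\|g\|_*$. For the term containing $\mathcal Lf$, use (13) and the identity

$$P_h\langle F\cos\vartheta\rangle=e^{2^jh}\big\langle(P_hF)\cos\vartheta\big\rangle .$$

That term contributes at most $Ch^{-1/2}\Gamma$. The term containing $q$ contributes at most $C$. By (15), the total is at most $C\kappa^{-1}h^{-1/2}(1+\Gamma)$.

Now $a_j\ge\varepsilon h^\beta/C$ and $-\tfrac12-\beta=s-1$. This proves (14) with $\langle f\rangle$ in place of $f$. The difference contributes $\|P_h\partial_{x_i}g*\psi_h\|_*\le Ch^{-1/2}\Gamma$, so (14) follows.

### D. Absorbing the Wind

Define $\omega(h)=\sup_{|z|\le h}\|\delta_zf\|_*$. Incompressibility gives $\int\nabla_x\psi_h(t',z)\cdot b(t-t',x-z,\theta)\,dz=0$. Suppressing $\theta$, we can therefore write $\nabla_x\cdot(bf)*\psi_h$ at $(t,x)$ as

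$$\iint\nabla_x\psi_h(t',z)\cdot b(t-t',x-z)\,\big[f(t-t',x-z)-f(t-t',x)\big]\,dz\,dt' .$$

Its norm is at most $C\omega(h)/h$. No factor $\kappa^{-1}$ appears, because only spatial derivatives fall on $\psi_h$. Equations (10) and (13) now give

$$\|P_h\partial_tf*\psi_h\|_*\le C\,\frac{\omega(h)}h+CE\,h^{s-1}.\tag{17}$$

Let $F_h=P_hf*\phi_h$, which converges to $f$ in $L^1$ as $h\to0$. Direct differentiation gives

$$\partial_hF_h=P_h\mathcal Lf*\phi_h-\kappa\,P_h\partial_tf*\psi_h^0-\sum_{i=1}^dP_h\partial_{x_i}f*\psi_h^i .$$

Integrate this identity from $0$ to $h$, and use (13), (14), and (17). For $h\le1$, we find

$$\omega(h)\le2\|f-F_h\|_*+h\|\nabla_xF_h\|_*\le C\kappa^{-1}E\,h^s+C\kappa\int_0^h\frac{\omega(r)}r\,dr .$$

The quantity $\Omega=\sup_{0<h\le1}h^{-s}\omega(h)$ is finite by (11). Since $s>0$, the last inequality implies

$$\Omega\le C\kappa^{-1}E+C\kappa\,\Omega .$$

Choosing $\kappa$ so that $C\kappa\le1/2$ gives $\Omega\le CE$. With (12), this proves (6) for $|z|\le1$. A longer shift is a sum of $\lceil|z|\rceil$ shifts of length at most one. ∎

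## Appendix B: Proof of Theorem 2

Theorem 1 needs a bounded density, whereas the starting position may be known to whoever chooses the wind. We first show that a bounded density appears within unit time.

### A. Spreading from a Point

We say that a law $\pi$ *dominates* a function $f\ge0$ if $\pi\ge f\nu$ as measures.

**Lemma 1.** *Let the state evolve under a dithered field. Suppose its initial phases have law $\mu$, and its initial position, which may depend on these phases, lies in a fixed ball of radius one. Then the law at time one dominates a function $f$ with*

$$f\le K:=\varepsilon^{-C_0},\qquad\|f\|\ge1-\varepsilon/4.\tag{18}$$

*Proof.* Let $h_k=2^{-k}h_0$, where $h_0\le1$ is chosen below, and let $\sigma_k=1/((k+1)(k+2))$. Thus $\sum_{k\ge0}\sigma_k=1$. Let $\chi_k$ be the uniform density on the centered cube of side $h_k$. Convolutions in this appendix are in $x$.

Suppose that, at some time, the law has phase marginal $\mu$ and dominates a function bounded by $h_{k+1}^{-d}$ and supported in a ball of radius $2+\sqrt d$. Propagate this function for time $\sigma_k$. By (6), at some instant of this interval,

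$$\|f_t-f_t*\chi_k\|\le\frac{C}{\varepsilon\sigma_k}\,h_k^s\sqrt{1+\ln(1/h_k)}\le\frac C{\varepsilon\sigma_k}\,h_k^{s/2}.\tag{19}$$

The phase marginal remains $\mu$, so $\int f_t\,dx\le1$ for almost every $\theta$. Hence $f_t*\chi_k\le h_k^{-d}$. Replace $f_t$ by $\min(f_t,f_t*\chi_k)$ and propagate to the end of the interval. The bound has improved from $h_{k+1}^{-d}$ to $h_k^{-d}$, and the mass lost is at most the right side of (19).

Now perturb the initial position by an independent vector with density $\chi_N$. The perturbed state has a density bounded by $h_N^{-d}$. Apply the preceding step for $k=N-1,\dots,0$, and then propagate to time one. The resulting function is bounded by $h_0^{-d}$. The total mass lost is at most

$$\frac C\varepsilon\sum_{k\ge0}(k+2)^2h_k^{s/2}\le\frac C\varepsilon\,h_0^{s/2}.$$

This is at most $\varepsilon/4$ if $h_0=\varepsilon^{C_0/d}$ with $C_0$ large.

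As $N\to\infty$, the perturbed laws at time one converge weakly to the true law, by continuous dependence on the initial position. The dominated functions are uniformly bounded and have a common compact support. Any weak-* limit point of them is dominated by the true law and satisfies (18). ∎

A law $\pi$ dominates a function satisfying (18) exactly when $\pi(A)\le K\nu(A)+\varepsilon/4$ for all Borel sets $A$. The conclusion of the lemma therefore passes to mixtures of laws.

### B. Drift During One Leg

Measure time from the start of the leg. At time one the transition ends, the phases have law $\mu$, and the position lies in $B(x,1)$. By Lemma 1, the law at time two dominates a function satisfying (18). Let $f_t$, $2\le t\le T$, be its propagation.

Let $\chi$ be the indicator of the centered unit cube. Theorem 1 gives

$$\int_2^T\|f_t-f_t*\chi\|\,dt\le C\varepsilon^{-1}\sqrt{T\ln(KT)}.\tag{20}$$

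Put $U(y)=\sqrt{|y|^2+T}$, so that $|\nabla U|\le1$ and $\nabla U$ is $T^{-1/2}$-Lipschitz. Define

$$G_t(y)=\nabla U(y-x-ct)\cdot w(t,y).$$

Then $|G_t|\le1$, and Assumption 3 gives $|G_t*\chi|\le\bar w+CT^{-1/2}$. Split the law at time $t$ into $f_t\nu$ and a remainder of mass at most $\varepsilon/4$. Since $\chi$ is even,

$$\mathbb E\,G_t(p(t))\le\frac\varepsilon4+\|f_t-f_t*\chi\|+\bar w+CT^{-1/2}.$$

For $t\ge2$, the derivative of $U(p(t)-x-ct)$ is at most $G_t(p(t))+\varepsilon$. Its value at $t=2$ is at most $4+\sqrt T$. Integrating and using (20), we obtain

$$\mathbb E\,|p_T-x-cT|\le\left(\bar w+\tfrac54\varepsilon\right)T+C\varepsilon^{-1}\sqrt{T\ln(KT)}.$$

For $C_1$ sufficiently large, the last term is at most $\tfrac34\varepsilon T$. ∎

## Appendix C: Proof of Theorem 3

We bound the duration of an approach, show that the vehicle can stay near a waypoint, and then bound the success probability of a capture attempt from below.

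### A. Approach and Station Keeping

Consider consecutive legs toward a fixed point $y$. Let $D_k$ be the distance to $y$ after $k$ legs, and let $\mathcal F_k$ be the history up to that time. By (3) and the measurement accuracy,

$$|p+cT-y|\le2+\big(D_k-(v_c-\varepsilon)T\big)_+ .$$

Each leg uses fresh phases, so Theorem 2 applies conditionally on $\mathcal F_k$. Since $2\le\varepsilon T$,

$$\mathbb E[D_{k+1}\mid\mathcal F_k]\le D_k-(\gamma-4\varepsilon)T\qquad\text{whenever }D_k\ge T.\tag{21}$$

Until an approach ends, $D_k\ge2T-1\ge T$. Optional stopping therefore bounds its expected duration by

$$D_0/(\gamma-4\varepsilon).\tag{22}$$

The approach ends within distance $3T$ of the goal.

For station keeping we use a standard exponential drift argument [15]. We have $|D_{k+1}-D_k|\le T$ and $\gamma-4\varepsilon\ge4\varepsilon$. Put $Z_k=\mathbb E\exp(\varepsilon D_k/T)$. Equation (21) and the inequality $e^a\le1+a+a^2$ for $|a|\le1$ give

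$$Z_{k+1}\le(1-\varepsilon^2)Z_k+2,$$

where the last term covers the case $D_k<T$. Thus $Z_k\le3\varepsilon^{-2}$ once $k\ge D_0/(\varepsilon T)$. For these $k$,

$$\mathbb P\big(D_k>T\varepsilon^{-2}\big)\le3\varepsilon^{-2}e^{-1/\varepsilon}\le\tfrac14.\tag{23}$$

### B. Success Probability of an Attempt

Condition on the history before an attempt, and measure time from its start. Call the attempt successful if $p(T_a)\in B:=B(p_g,r_g)$. The intervals

$$I_k=[kT+2,(k+1)T+2),\qquad n\le k<n+m,$$

partition an interval $I$ of length $S=mT$ that ends at $T_a-1$. Put $\ell=T\varepsilon^{-2}+2T$.

*Forward density.* Fix the choices $y$ and $k$. The initial distance to $y$ is at most $\rho+3T$, so (23) applies by (4). The last leg starts at time $kT$, and Lemma 1 applies to it after its transition. By the end of $I_k$, the vehicle has moved at most $T+2\le2T$ during this leg. Hence, for each $t\in I_k$, the law of the state dominates a function $f_t^y$ with

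$$f_t^y\le K,\qquad\|f_t^y\|\ge\tfrac34\left(1-\tfrac\varepsilon4\right)\ge\tfrac12,\qquad f_t^y=0\ \text{ for }|x-y|>\ell.\tag{24}$$

*Backward density.* Let $H_t(x,\theta)$ be the probability that the process with course zero, started from $(x,\theta)$ at time $t$, lies in $B$ at time $T_a$. This function does not depend on $y$ or $k$.

By (5), $H_t/|B|$ is the density obtained by propagating $\mathbf 1_B/|B|$ under the reversed field for time $T_a-t$. Apply Lemma 1 to the first unit of reversed time, and continue to propagate the function it supplies. This gives functions $g_t$, $t\in I$, with

$$0\le g_t\le\min\big(K,\,H_t/|B|\big),\qquad\|g_t\|\ge\tfrac12,\qquad g_t=0\ \text{ for }|x-p_g|>\rho .$$

For $|z|\le\ell$, Theorem 1 gives

$$\frac1S\int_I\big(\|\delta_zg_t\|+\|g_t-\bar g_t\|\big)\,dt\le\zeta:=\frac{C\ell}\varepsilon\sqrt{\frac{\ln(KS)}S}.\tag{25}$$

The quantities $K$, $T$, and $\ell$ are bounded by fixed powers of $1/\varepsilon$. We can therefore fix $C_2$ in (4) so that $K\,|B(0,\ell)|\,\zeta\le1/8$.

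*Overlap.* Let $\pi(y,k)$ be the success probability given $y$ and $k$. For every $t\in I_k$, the Markov property and (24) give

$$\frac{\pi(y,k)}{|B|}\ge\int f_t^y\,g_t\,d\nu\ge\frac12\,\bar g_t(y)-K\int_{|z|\le\ell}\int\big|g_t(y+z,\theta)-\bar g_t(y)\big|\,d\mu\,dz .$$

Integrate the outer inequality over $y\in B(p_g,\rho)$, which contains the support of $\bar g_t$. Then average over $t\in I$. By (25), the right side becomes at least $\tfrac14-\tfrac18$. Since $y$ and $k$ are uniform,

$$\mathbb P(\text{success})\ge\tfrac18\,(r_g/\rho)^d.\tag{26}$$

### C. Total Time

By (22), the first approach takes expected time at most $D/(\gamma-4\varepsilon)$. An attempt ends within distance $3T+T_a$ of the goal. An attempt and the following approach therefore take conditional expected time at most

$$T_a+\frac{3T+T_a}{4\varepsilon}.$$

The bound (26) holds conditionally on every history, so the expected number of attempts up to the first success is at most $8(\rho/r_g)^d$. Both $T_a$ and $\rho$ are bounded by fixed powers of $1/\varepsilon$, which gives (9) and Property 3. Properties 1 and 2 were checked in Sec. III. ∎

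## Appendix D: Proof of Theorem 4

We construct a small random vortex around the starting point, which we take as the origin. Its rotation cancels constant commands, and its radius doubles at regular intervals. The doubling is what handles the endpoint exponent $1/2$.

### A. Rotations with Zero Mean

Let $\mathcal G$ be the finite group of signed permutation matrices with determinant one. It fixes no nonzero vector, so $\sum_{A\in\mathcal G}A=0$.

The linear span of $\mathcal G$ contains $SO(d)$. For $d=2$, it contains the identity and the quarter turn, which suffices. For $d\ge3$, the diagonal elements whose $i$th entry is $1$ have average $e_ie_i^{\mathsf T}$. Multiplying by elements of $\mathcal G$ then produces every matrix unit.

For each $A\in\mathcal G$, there is a piecewise smooth path $Q_A:[0,1]\to SO(d)$ with

$$Q_A(0)=\mathrm{Id},\qquad Q_A(1)=A,\qquad\int_0^1Q_A\,dt=0.\tag{27}$$

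To construct it, take a piecewise smooth path from $\mathrm{Id}$ to $A$ that visits every element of $\mathcal G$. The negative of its integral is a linear combination of these elements. Because their sum is zero, all coefficients can be made positive. Pause at each element for a time equal to its coefficient, and rescale the total time to one.

Let $\Lambda$ bound the operator norms of all the derivatives $\dot Q_A$, and put $\Lambda_d=8\Lambda$.

### B. Wind Definition

Divide $[0,S]$ into $N$ epochs of length $S/N$. Divide epoch $i$, $1\le i\le N$, into blocks of length $h_i=2^{i-N}S/N$. Number all blocks consecutively, with starting times $t_k$. Choose independent uniform elements $A_k\in\mathcal G$. On block $k$ in epoch $i$, set

$$Q(t)=A_k\,Q_{A_k^{-1}A_{k+1}}\!\left(\frac{t-t_k}{h_i}\right).$$

The path $Q$ is continuous, and its integral over each block is zero.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$, and zero beyond 2. During epoch $i$, define

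$$w(t,x)=\chi\!\left(\frac{|x|}{4v_ch_i}\right)\dot Q(t)Q(t)^{\mathsf T}x,\tag{28}$$

and set $w=0$ after time $S$.

The matrix $\dot QQ^{\mathsf T}$ is antisymmetric and the cutoff is radial, so $\nabla\cdot w=0$. Also $|w|\le8\Lambda v_c\le W$. The support has radius at most $8v_cS/N$, so the cube averages have norm at most $\bar w$ when $N$ is large. Every realization then belongs to $\mathcal W$.

Put $y(t)=\int_0^tQ^{\mathsf T}u\,dt'$. If $|y(t)|<4v_ch_i$ throughout each epoch $i$, differentiation shows that $Q(t)y(t)$ solves (1). By uniqueness, it is then the vehicle's trajectory.

### C. Confinement

Fix a deterministic command $u$. By (27), block $k$ in epoch $i$ changes $y$ by

$$Y_k=\int_{t_k}^{t_k+h_i}Q(t)^{\mathsf T}\big(u(t)-u(t_k)\big)\,dt .$$

Call the wind *good for $u$* if, within every epoch $i$, all partial sums of the $Y_k$ from the start of that epoch have norm at most $v_ch_i$. An unfinished block contributes at most another $v_ch_i$. For a good wind, throughout epoch $i$,

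$$|y(t)|\le v_c(h_1+\dots+h_i)+v_ch_i<3v_ch_i .$$

Consequently,

$$|p(t)|\le3v_cS/N\qquad\text{for all }t\le S.\tag{29}$$

If $u$ is $M$-Lipschitz, then $|Y_k|\le Mh_i^2$. The sum of these bounds over epoch $i$ is $Mh_iS/N$. For $N\ge MS/v_c$, every realization is therefore good for every such command. Taking $N$ large in (29) proves part (b).

Now suppose that $|u(t)-u(t')|\le M|t-t'|^{1/2}$ on $[0,S]$. Then $|Y_k|\le Mh_i^{3/2}$, and the squares of these bounds sum to $M^2h_i^2S/N$ over epoch $i$.

The element $A_k$ has mean zero and is independent of $A_k^{-1}A_{k+1}$, so $Y_k$ has mean zero. Moreover, $Y_k$ depends only on $(A_k,A_{k+1})$. The variables with even $k$ are thus independent, and so are those with odd $k$.

Hoeffding's maximal inequality [16] states that independent mean-zero real variables with $|X_k|\le b_k$ satisfy

$$\mathbb P\Big(\max_l\Big|\sum_{k\le l}X_k\Big|\ge a\Big)\le2\exp\!\left(-\frac{a^2}{2\sum_kb_k^2}\right).$$

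Apply it to each epoch, parity, and coordinate, with $a=v_ch_i/(2\sqrt d)$. The probability, over the wind, that the wind is not good for $u$ is at most

$$4dN\exp\!\left(-\frac{v_c^2N}{8dM^2S}\right).\tag{30}$$

This tends to zero as $N\to\infty$.

Finally, consider an algorithm as in part (a). For almost every seed, its possible commands on $[0,S]$ form a finite set of $1/2$-Hölder functions, and this set does not depend on $N$. By (30) and a union bound, the wind is good for all of them with probability tending to one. On that event (29) holds, whichever command the observations select.

By bounded convergence, (29) holds with probability tending to one over the seed and the wind together. Choose $N$ so that this probability is at least $1-\delta$ and $3v_cS/N\le\delta$. Averaging over the finitely many realizations of (28), we find one fixed wind for which the probability over the seed is at least $1-\delta$. This proves part (a). ∎
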